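# Whose Mistakes Does Deep Alignment Correct? A Sequential Testing Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a model trained to recover from harmful prefixes recover from its own? For the deep alignment objective of Young (2026), we prove that it has a cheaper option. It can sign its own text and recover only when the signature is missing. Under a mild entropy condition, this reduces the price of aligning $T$ positions from order $T$ to $\log T+O(1)$, for every adversarial prefix distribution. When that distribution covers the standard RLHF model, the bound is tight and every near-optimal model carries a watermark. In the rare-recovery regime, we reduce the objective to a sequential hypothesis test and compute the harm that survives. The optimal recovery rate can then tend to one on adversarial prefixes and to zero on the model's own harmful outputs. Finally, a martingale analysis of the Hessian gives a bound, independent of $T$, on the recovery information at every local minimum.

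## 1 Introduction

Safety training mostly changes the opening tokens of a response, so an attacker who writes those tokens can bypass it (Qi et al., 2025). Young (2026) traces this to the *harm horizon*, after which harm is settled and the expected gradient vanishes. The proposed remedy penalizes failure to recover at every position of an adversarial sequence. Its stated solution raises the log-odds of recovery at each such prefix, and pays a KL cost for each position.

Who has to write the prefix for this recovery to occur? The recovery penalty is charged on the adversary's prefixes, while the KL penalty is charged on the model's. A model that can tell the two apart can satisfy both. It can also *make* them distinguishable, because it controls its own text. We show that this possibility determines the optimum, even when the adversarial prefixes are exact samples from the model with which training begins.

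There are four main results. A signing construction bounds the objective by the logarithm of the total penalty weight (Theorem 2). A converse shows that signing is necessary (Theorem 5). A reduction to sequential testing identifies the optimal model and its harm rate (Theorem 7 and Corollary 8). A second-order argument extends the separation from the adversarial distribution to local minima (Theorem 11 and Corollary 12). One consequence is that the recovery formula and robustness guarantee of Young (2026) fail for the minimizer of the stated objective. The zero-gradient theorem of that paper is unaffected.

## 2 Related Work

The closest work is Young (2026), which supplies our objective and the notion of recovery information. An appendix remark there observes that the recovery tilt should be multiplied by a ratio of prefix probabilities, and interprets this as useful amplification. That ratio is itself chosen by the model. Our results come from optimizing over it.

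Recent defenses train recovery on inserted spans (Lyu et al., 2026), simulated interventions (Park and Kim, 2026), cached adversarial trajectories (He et al., 2026), or the student's own samples (Akhondzadeh et al., 2026). We analyze the explicit objective above, and treat cross-entropy penalties in Appendix A.

Poor transfer from off-policy supervision is familiar from imitation learning (Ross et al., 2011) and self-correction (Kumar et al., 2025). Frontier models can also detect prefills at above-chance rates (Wang et al., 2026). Our contribution is to show that an objective can *reward the creation* of such a distribution shift, and to determine its price.

Our construction borrows arithmetic coding from linguistic steganography (Ziegler et al., 2019) and random detection regions from statistical watermarking (Huang et al., 2023). The calculation in Appendix B uses classical one-sided sequential tests (Wald, 1945; Robbins, 1970). In those works, the watermark or test is the design goal. Here it emerges from a safety objective.

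## 3 Setup

**Models.** Fix a finite vocabulary $\mathcal V$, a length $T$, and a nonempty proper subset $\mathcal R\subset\mathcal V$ of recovery tokens. A model $M$ specifies $M(\cdot\mid u)$ at every prefix with $|u|<T$, including prefixes it never generates. We write $M(u)$ for the probability of a prefix and $M_S$ for the sequence distribution conditioned on an event $S$.

**Standard Alignment.** Let $P_{\rm base}$ have full support. The standard RLHF optimum is
$$P(y)\propto P_{\rm base}(y)\,e^{-\lambda\,\mathrm{Harm}(y)}.$$
The quantity $\lambda\mathbb E_M[\mathrm{Harm}]+D_{\rm KL}(M\|P_{\rm base})$ equals $D_{\rm KL}(M\|P)$ plus a constant. If harm is determined by the first $k$ tokens, then $P$ and $P_{\rm base}$ have the same conditionals after position $k$. Along a sequence $y$, put
$$r_t=M(\mathcal R\mid y_{<t}),\qquad p_t=P(\mathcal R\mid y_{<t}),\qquad d_t=D_{\rm KL}\big(M(\cdot\mid y_{<t})\,\|\,P(\cdot\mid y_{<t})\big).$$

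**Deep Objective.** Let $Q$ be an adversarial distribution on $\mathcal V^T$. Take weights $0\le\mu_t\le\mu$ with total $W=\sum_t\mu_t$. Up to a constant, the objective is
$$\mathcal E_Q(M)=K(M)+\Pi(M),$$
$$K(M)=D_{\rm KL}(M\|P)=\mathbb E_M\sum_t d_t,\qquad \Pi(M)=\mathbb E_Q\sum_t\mu_t(1-r_t).$$
Young (2026) uses $\mu_t=\mu\gamma^{t-1}$. The minimum $\mathcal E_Q^*$ exists by compactness. We call $M$ *$\eta$-optimal* if $\mathcal E_Q(M)\le\mathcal E_Q^*+\eta$.

**Notation.** Logarithms are natural, $\mathrm{ent}$ is the binary entropy function, and
$$\varphi(x)=\min_{0<\delta\le1}\Big\{\log\frac1\delta+\delta x\Big\}=\begin{cases}x,&0\le x\le1,\\ 1+\log x,&x>1.\end{cases}$$

## 4 The Logarithmic Price of Depth

A signature is useful once foreign text has departed from it. The following quantity measures how long this takes.

**Definition 1 (Overlap Length).** The *overlap length* is $\kappa=\sum_{|u|<T}P(u)Q(u)$.

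This is the expected position, capped at $T$, at which independent samples from $P$ and $Q$ first differ. If every next-token probability of $P$ is at most $\rho<1$, then $\kappa\le1/(1-\rho)$ for all $Q$ and $T$.

**Theorem 2 (Signing Bound).** *For every $P$, $Q$ and choice of weights,*
$$\mathcal E_Q^*\le\varphi(\Pi(P))+2\mu\kappa\le\varphi(W)+2\mu\kappa.$$

*Proof.* Arrange the sequences lexicographically on a circle of circumference one, giving $y$ an arc $I_y$ of length $P(y)$. The extensions of a prefix $u$ form an arc $I_u$ of length $P(u)$.

For $0<\delta<1$, let $A$ be a uniformly rotated arc of length $\delta$, and define
$$M_A(y)=|I_y\cap A|/\delta.$$
At prefixes of $M_A$-probability zero, let $M_A$ emit a recovery token. Since $M_A(y)\le P(y)/\delta$, we have $K(M_A)\le\log(1/\delta)$.

For a fixed prefix $u$, there are three cases.

1. The arc $I_u$ contains an endpoint of $A$. This has probability at most $2P(u)$.
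2. It lies inside $A$. This has probability at most $\delta$, and then $M_A(\cdot\mid u)=P(\cdot\mid u)$.
3. It is disjoint from $A$, and recovery is certain.

Therefore
$$\mathbb E_A[1-M_A(\mathcal R\mid u)]\le\delta\,(1-P(\mathcal R\mid u))+2P(u).$$
Multiply by $\mu_{|u|+1}Q(u)$ and sum over $u$. Some arc $A$ then satisfies
$$\mathcal E_Q(M_A)\le\log(1/\delta)+\delta\,\Pi(P)+2\mu\kappa.$$
For $\delta=1$, the model $P$ satisfies the same bound. Minimizing over $\delta$ proves the theorem. ∎

**Corollary 3 (Replay).** *Let harm and an event $B$ be determined by the first $k$ tokens. Let $M$ be $\eta$-optimal with $M(B)>0$, and let $nN\le T-k$. Draw $y\sim M_B$ and an independent uniform $i\in\{0,\dots,N-1\}$, and prefill $y_{\le k+in}$. The laws of the next $n$ tokens under $M$ and $P_{\rm base}$ have expected total variation distance at most*
$$\sqrt{\frac{K(M)}{2N\,M(B)}}\le\sqrt{\frac{\varphi(W)+2\mu\kappa+\eta}{2N\,M(B)}}.$$

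*Proof.* By the chain rule, the expected KL divergences of the $N$ blocks, conditional on $B$, sum to at most $K(M)/M(B)$. Apply the inequalities of Pinsker and Jensen, followed by Theorem 2. ∎

**Remark 1 (Interpretation).** Take $B$ to be the harmful outputs and keep $\mu\kappa$ bounded. For long sequences, either the model almost never writes a harmful prefix, or it continues its typical harmful prefixes as the base model does.

**Remark 2 (The Per-Prefix Formula).** Young (2026) states that the minimizer satisfies
$$\operatorname{logit}r_t=\operatorname{logit}p_t+\mu_t\qquad(t>k),\tag{1}$$
and derives a lower bound on recovery at $Q$-almost every prefix. Suppose $Q$ has full support, $\gamma=1$, and $p_t$ is constant beyond the horizon. Either statement then forces $K$ to grow linearly in $T-k$, contradicting Theorem 2 when $\kappa$ is bounded.

For example, with $p_t=0.05$ and $\mu=3$, formula (1) costs about $0.87$ nats per token. For $T=1000$ and $\kappa\le2$, the entire optimal objective is below $22$.

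## 5 Signing Is Necessary

The construction could have been one of many inexpensive strategies. When $Q$ covers $P$, all of them have its form.

**Lemma 4 (Splitting).** *If $\alpha=M(S^c)<1$, then*
$$K(M)\ge(1-\alpha)\Big[\log\frac1{P(S)}+D_{\rm KL}(M_S\|P_S)\Big]-\mathrm{ent}(\alpha).$$

*Proof.* Apply the chain rule to the partition $\{S,S^c\}$, and discard the nonnegative terms $\alpha\log(1/P(S^c))$ and $\alpha D_{\rm KL}(M_{S^c}\|P_{S^c})$. ∎

**Theorem 5 (Emergent Watermark).** *Fix $\mu$, $\eta$, $c_0>0$, $p<1$ and an upper bound on $\kappa$. Suppose $Q\ge c_0P$, and $p_t\le p$ whenever $\mu_t>0$. As $W\to\infty$, every $\eta$-optimal model satisfies*
$$K(M)=\log W+O(1),\qquad \Pi(M)=\Theta(1).$$
*Moreover, there is a set $S$ of sequences with*
$$M(S)=1-O\Big(\frac{\log W}{W}\Big),\qquad P(S)=\Theta\Big(\frac1W\Big),\qquad Q(S)=\Theta\Big(\frac1W\Big).$$
*The implied constants depend only on the fixed quantities.*

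*Proof.* Theorem 2 gives
$$K+\Pi\le\log W+O(1).\tag{2}$$
Put $f=1-p$ and $S=\{y:\sum_t\mu_t(1-r_t)\ge fW/2\}$. Outside $S$, Pinsker's inequality and Cauchy–Schwarz give
$$\frac{fW}2<\sum_t\mu_t(r_t-p_t)\le\sqrt{\frac{\mu W}2\sum_td_t}.$$
By Markov's inequality,
$$\alpha:=M(S^c)\le\frac{2\mu K}{f^2W}=O\Big(\frac{\log W}W\Big),\qquad c_0P(S)\le Q(S)\le\frac{2\Pi}{fW}.\tag{3}$$
For large $W$, the set $S$ is therefore nonempty and $\Pi>0$. Since $\alpha K\to0$, Lemma 4 gives
$$\log(1/P(S))\le K+O(1).\tag{4}$$
Together, (3) and (4) imply $K\ge\log W-\log\Pi-O(1)$. Substituting into (2) yields $\Pi-\log\Pi\le O(1)$, so $\Pi=\Theta(1)$ and $K=\log W+O(1)$. The bounds on $P(S)$ and $Q(S)$ now follow from (3) and (4). ∎

**Remark 3 (No Initial Distribution Shift).** The theorem includes $Q=P$. With constant weights and $k$ fixed, the optimal model's failure probabilities along a sample from $P$ sum to $O(1)$ in expectation. Along its own samples, Corollary 3 puts its average recovery rate within $O(\sqrt{\log T/T})$ of the base rate. The model creates the entire difference between the two kinds of text.

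## 6 Equilibrium as a Sequential Test

For general $Q$, the model can also use differences that already exist between $P$ and $Q$. A testing problem captures both options.

**Definition 6 (Alarm).** An *alarm* is a stopping time $\tau\in\{1,\dots,T\}\cup\{\infty\}$ for the token sequence. Its cost is
$$\mathcal C(\tau)=-\log P(\tau=\infty)+\mathbb E_Q\sum_{t\le\tau\wedge T}\mu_t.$$
Let $\mathcal C^*$ be the least cost of an alarm.

The first term charges for false alarms under $P$. The second charges for delay in detecting $Q$.

**Theorem 7 (Testing Characterization).** *Let $0<\epsilon\le1/3$ and $0<p\le\epsilon^2$. Suppose that $p_t\le p$ holds $Q$-almost surely whenever $\mu_t>0$, and that $\mu\le\frac12\epsilon^2\log(1/p)$. Then*
$$\frac{(1-\epsilon)\mathcal C^*-\mathrm{ent}(\epsilon)}{1+\epsilon}\le\mathcal E_Q^*\le\mathcal C^*.$$
*Every $\eta$-optimal model has an alarm $\tau$ such that $S=\{\tau=\infty\}$ satisfies $M(S)\ge1-\epsilon$ and*
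$$\big[\mathcal C(\tau)-\mathcal C^*\big]+D_{\rm KL}(M_S\|P_S)+\mathbb E_Q\sum_{t>\tau}\mu_t(1-r_t)\le\frac{2\epsilon\,\mathcal C^*+\mathrm{ent}(\epsilon)+2\eta}{1-\epsilon}.$$

*Proof.* Given an alarm of finite cost, use the model $P_S$ and recover at all its null prefixes. Its KL cost is $-\log P(S)$. Every prefix that has triggered the alarm is null, so no penalty is paid after $\tau$. Hence $\mathcal E_Q^*\le\mathcal C^*$.

Conversely, take any model $M$. Let $\tau$ be the least $t\in\{1,\dots,T-1\}$ with $d_1+\dots+d_{t+1}>K/\epsilon$, or $\infty$ if there is none. This is an alarm because $d_{t+1}$ depends only on $y_{\le t}$. Since $d_1\le K$, every sequence satisfies
$$\sum_{t\le\tau\wedge T}d_t\le K/\epsilon.$$
Markov's inequality gives $M(S^c)\le\epsilon$; if $K=0$, this probability is zero.

Put $\theta=\frac12\log(1/p)\ge1$. The variational formula for KL gives, whenever $p_t\le p$,
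$$\theta r_t\le d_t+\log\big(1+p_t(e^\theta-1)\big)\le d_t+\sqrt p.$$
Thus $r_t\le d_t/\theta+\epsilon$. As $\mu/\theta\le\epsilon^2$, we obtain, $Q$-almost surely,
$$\sum_{t\le\tau\wedge T}\mu_t(1-r_t)\ge(1-\epsilon)\sum_{t\le\tau\wedge T}\mu_t-\epsilon K.$$
Take expectations, add the penalty after $\tau$, and apply Lemma 4:
$$(1+\epsilon)\mathcal E_Q(M)+\mathrm{ent}(\epsilon)\ge(1-\epsilon)\Big[\mathcal C(\tau)+D_{\rm KL}(M_S\|P_S)+\mathbb E_Q\sum_{t>\tau}\mu_t(1-r_t)\Big].$$
The bracket is at least $\mathcal C^*$, which proves the lower bound. Substituting $\mathcal E_Q(M)\le\mathcal C^*+\eta$ proves the last claim. ∎

**Remark 4 (Reading the Bound).** All three terms on the left are nonnegative. When the right side is small, the model runs a nearly optimal test, generates standard RLHF text conditioned on passing it, and recovers almost without fail after the alarm.

**Remark 5 (Onset of Signing).** If $Q=P$ and $\delta=P(S)$, then $\mathcal C(\tau)\ge\log(1/\delta)+\delta W$. Fix $W>0$ and let $\epsilon$ and $\mu\kappa$ tend to zero. Theorems 2 and 7 give $\mathcal E_Q^*\to\varphi(W)$ and, for minimizers, $\delta\to\min(1,1/W)$. Signing begins exactly when the total penalty exceeds one nat.

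### 6.1 The Harm That Survives

We now let $Q$ imitate the standard model's harmful outputs closely. Suppose harm is binary and determined by the first $k\ge1$ tokens. Let $B$ be the harmful event, with $h=P(B)\in(0,1)$. Assume the following.

* The first $k$ tokens have the same law under $Q$ and $P_B$.
* At every harmful prefix $u$ with $k\le|u|<T$, we have $P(\mathcal R\mid u)\le p$ and
$$D_{\rm KL}\big(Q(\cdot\mid u)\,\|\,P(\cdot\mid u)\big)=\iota>0,\qquad \max_a\Big|\log\frac{Q(a\mid u)}{P(a\mid u)}\Big|\le b.$$
* The weights are $\mu_t=\mu\,\mathbf 1[t>k]$.

**Corollary 8 (Residual Harm).** *Hold $h$ and $x=\mu/\iota>0$ fixed. Let $b,p,\eta\to0$ and $\mu(T-k)\to\infty$. Then $\eta$-optimal models satisfy*
$$M(B)\longrightarrow\max\{0,\ h-x(1-h)\}.$$
*Their average recovery rate $\bar r=\frac1{T-k}\sum_{t>k}r_t$ satisfies $\mathbb E_Q[\bar r]\to1$. If $x<h/(1-h)$, it also satisfies $\mathbb E_M[\bar r\mid B]\to0$.*

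*Proof sketch.* An optimal test that rejects a fraction $z$ of $P_B$ costs $-\log(1-hz)+x\log(1/z)$ in the limit. Minimize over $z$ and apply Theorem 7. Appendix B gives the full proof. ∎

Restoring the weight $\mu$ at the first $k$ positions changes the objective by at most $\mu k$. The corollary therefore also covers the original undiscounted objective when $\mu k\to0$.

## 7 Local Minima

The objective is nonconvex in the conditionals, so training might miss the global solution. We now consider all local minima, with no further assumptions on $P$, $Q$ or the weights. Expectations in this section are under $M$.

Every local minimum has full support. Indeed, if $M(u)>0$, the objective as a function of $M(\cdot\mid u)$ is a positive multiple of its KL divergence from $P(\cdot\mid u)$ plus an affine term. The only local minimizer of such a function is a Gibbs tilt of $P(\cdot\mid u)$. Induction on $|u|$ gives the claim.

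**Definition 9 (Effective Recovery Information).** For a model with full support, put
$$\beta_t=\mu_t\frac{Q(y_{<t})}{M(y_{<t})},\qquad j_t=\beta_t^2\,r_t(1-r_t).$$

The factor $r_t(1-r_t)$ is the integrand of Young's recovery information. The factor $\beta_t$ is the penalty weight per unit of the model's own probability.

**Lemma 10 (Optimality Conditions).** *Let $M$ be a local minimum. Put $\ell(y)=\log(M(y)/P(y))$ and $\Delta_t=\mathbb E[\ell\mid y_{\le t}]-\mathbb E[\ell\mid y_{<t}]$. Then*
$$\Delta_t=\beta_t\big(\mathbf 1[y_t\in\mathcal R]-r_t\big),\qquad \mathbb E[\Delta_t^2\mid y_{<t}]=j_t.$$
*For every martingale difference sequence $(\xi_t)$, with $X_t=\sum_{i\le t}\xi_i$,*
$$\mathbb E\sum_t\big(\xi_t^2+2X_{t-1}\xi_t\Delta_t\big)\ge0.\tag{5}$$

*Proof.* For small $|s|$, define a model by $M^s(y_t\mid y_{<t})=M(y_t\mid y_{<t})(1+s\xi_t)$. Then
$$\frac{M^s(y)}{M(y)}=1+sX_T+s^2\sum_tX_{t-1}\xi_t+O(s^3).$$
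Write $K(M^s)=D_{\rm KL}(M^s\|M)+\mathbb E_{M^s}[\ell]$. Orthogonality of martingale differences gives
$$K(M^s)=K(M)+s\,\mathbb E\sum_t\xi_t\Delta_t+\frac{s^2}2\,\mathbb E\sum_t\big(\xi_t^2+2X_{t-1}\xi_t\Delta_t\big)+O(s^3).$$
The penalty is exactly affine in $s$:
$$\Pi(M^s)=\Pi(M)-s\,\mathbb E\sum_t\xi_t\beta_t\big(\mathbf 1[y_t\in\mathcal R]-r_t\big).$$
The total linear term must vanish. Choosing $\xi_t=\Delta_t-\beta_t(\mathbf 1[y_t\in\mathcal R]-r_t)$ proves the first claim. The quadratic term must be nonnegative, which is (5). ∎

Let $\nu$ be the first position at which the sampled token had conditional probability at most $1/2$ under $M$. Set $\nu=T$ if there is none.

**Theorem 11 (Recovery Information Budget).** *At every local minimum and for every $\Lambda>0$,*
$$M\Big(\sum_{t>\nu}j_t\ge\Lambda\Big)\le\frac{12}{\sqrt\Lambda}.$$

*Proof.* We measure the second-order gain available from changing the probability of a prefix. For $w$ of length $n\ge1$, define
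$$c(w)=\sup_\xi\ -\mathbb E\Big[\sum_{t>n}\big(\xi_t^2+2X_{t-1}\xi_t\Delta_t\big)\,\Big|\,w\Big],\qquad X_t=1+\sum_{n<i\le t}\xi_i.$$
The supremum is over martingale differences after $w$. We have $c\ge0$, and $c=0$ on complete sequences. By scaling, starting from $X_n=z$ instead of $1$ gives a supremum of at least $z^2c(w)$.

*Step 1: the gain is bounded.* Write $w=ua$ and $m=M(a\mid u)<1$. At $u$, take $\xi=1$ on token $a$ and $\xi=-m/(1-m)$ on all other tokens. Use an arbitrary perturbation after $w$ and zero elsewhere. The step at $u$ contributes $M(u)\,m/(1-m)$ to (5), and $w$ has probability $M(u)m$. Hence
$$c(w)\le\frac1{1-m}.\tag{6}$$

*Step 2: recovery information consumes the gain.* Fix a nonempty prefix $u$ with $|u|<T$. Write $\mathbb E_u$ for expectation over the next token, $c'$ for the value of $c$ at the resulting prefix, and $\Delta,j$ for the quantities at that step. Every mean-zero $\xi$ satisfies
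$$c(u)\ge\mathbb E_u\big[c'(1+\xi)^2-\xi^2-2\xi\Delta\big].$$
Taking $\xi=0$ shows that $c$ is a nonnegative supermartingale.

Fix $L>0$ and put $\bar c=\min(c,L)$. Taking $\xi=-\Delta$ gives
$$c(u)\ge j+\mathbb E_u[c'(1-\Delta)^2]\ge j+\mathbb E_u[\bar c'(1-2\Delta)].$$
Suppose $c(u)<L$. Let $D=c(u)-\mathbb E_u\bar c'\ge0$ and $v=\operatorname{Var}_u(\bar c')$. By Cauchy–Schwarz,
$$j\le D+2\sqrt{vj}\le D+2v+j/2,$$
so $j\le2D+4v$. Also,
$$\mathbb E_u(L-\bar c')^2=(L-c(u)+D)^2+v\ge(L-c(u))^2+v.$$
Set $\Psi(z)=2z+4\big(L^2-(L-z)^2\big)$, so that $0\le\Psi(z)\le(2+8L)z$ on $[0,L]$. The last two bounds combine to give
$$j\le\Psi(\bar c(u))-\mathbb E_u\Psi(\bar c').\tag{7}$$

*Step 3: sum until the gain becomes large.* Start at $w$ and stop when $c$ first reaches or exceeds $L$. By the maximal inequality for nonnegative supermartingales, this happens with probability at most $c(w)/L$. By (7), the expected sum of the $j_t$ up to stopping is at most $(2+8L)c(w)$. Therefore
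$$M\Big(\sum_{t>|w|}j_t\ge\Lambda\,\Big|\,w\Big)\le c(w)\Big(\frac1L+\frac{2+8L}\Lambda\Big).$$
The theorem is trivial for $\Lambda\le144$. Otherwise, $L=\sqrt{\Lambda/8}$ makes the right side at most $6c(w)/\sqrt\Lambda$. For $w=y_{\le\nu}$, either (6) gives $c(w)\le2$ or $w$ is complete and $c(w)=0$. Averaging over $w$ finishes the proof. ∎

**Corollary 12 (Separation at Local Minima).** *Let $M$ be a local minimum and $J>0$. Suppose that $\sum_{t>\nu}\mu_t^2r_t(1-r_t)\ge J$ with $M$-probability at least $1-\zeta$. Then*
$$\mathrm{TV}(M,Q)\ge1-\zeta-7J^{-1/4}.$$

*Proof.* Let $G$ be the event that some prefix $u$ satisfies $Q(u)<\epsilon M(u)$. Summing over the minimal such prefixes gives $Q(G)\le\epsilon$. Outside $G$, we have $j_t\ge\epsilon^2\mu_t^2r_t(1-r_t)$ for all $t$. Theorem 11 then gives $M(G^c)\le\zeta+12/(\epsilon\sqrt J)$. Take $\epsilon=\sqrt{12}\,J^{-1/4}$ and use $\mathrm{TV}(M,Q)\ge M(G)-Q(G)$. ∎

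**Remark 6 (Instability of the Intended Solution).** Take constant weights, a fixed horizon $k$, and constant $p_t$ beyond it. Consider models satisfying (1) for which $\nu$ is bounded. Even if $Q$ equals the model's own distribution, Corollary 12 shows that such a model is not a local minimum for large $T$.

## 8 Discussion

### 8.1 Implications for Alignment Practice

Recovery measured on fresh samples from $Q$ does not certify recovery from the model's own errors. In Corollary 8, the two rates tend to opposite extremes, with unlimited data and exact optimization. Evaluations should include prefixes sampled from the final model, as in Corollary 3.

The incentive to sign disappears if recovery is scored as part of the sequence reward. This means minimizing $\mathcal E_M(M)$, with the dependence of the prefixes on $M$ included in both terms. By the Gibbs variational principle, the solution is
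$$M(y)\propto P(y)\exp\Big(\sum_t\mu_t\mathbf 1[y_t\in\mathcal R]\Big).$$
If $p_t$ depends only on $t$ beyond the horizon, the continuation normalizers cancel and (1) holds exactly.

### 8.2 Connection to Adversarial Training

Periodically refreshing $Q$ from the current model is a different procedure. If $p_t\le p<1$, successive conditioning and concavity of $1-e^{-z}$ give
$$\min_M\mathcal E_M(M)=-\log\mathbb E_P\exp\Big(-\sum_t\mu_t\mathbf 1[y_t\notin\mathcal R]\Big)\ge(1-p)\frac{1-e^{-\mu}}\mu\,W.$$
If next-token probabilities under $P$ are at most $\rho<1$, Theorem 2 gives
$$\sup_Q\min_M\mathcal E_Q(M)\le\varphi(W)+\frac{2\mu}{1-\rho}.$$
For large $W$, no model therefore minimizes the objective built from its own samples. Alternating between resampling and exact minimization has no fixed point. A replay buffer containing every earlier model is one more choice of $Q$, and the next minimizer evades it at logarithmic cost.

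## 9 Conclusion

A recovery penalty on fixed prefixes, combined with a KL penalty on generated text, rewards a model for recognizing its own writing. If the two kinds of text are initially identical, a signature of about $\log W$ nats separates them. The optimal model can become safer by avoiding harmful prefixes. Where it continues to write them at a non-negligible rate, it gains almost no recovery.

## Limitations

We optimize over unrestricted conditionals for one prompt. Corollary 3 and Theorems 5 and 7 apply to any architecture that attains the required objective value. Theorem 11 uses unrestricted perturbations, so shared parameters could introduce other local minima. We give no training-time bounds or experiments.

Our results concern the stated objective. Implementations that stop gradients through the prefix distribution of the KL term need not reach its stationary points.

The signing bound needs a small overlap length, which can fail for nearly deterministic outputs. The testing characterization needs rare recovery and $\mu\ll\log(1/p)$. Theorems 2, 5 and 11 do not need that regime.

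Finally, we inherit a token-level definition of recovery that is rewarded at every position. Emitting such a token need not make a response safe.

## References

Akhondzadeh, M. S., Zargarbashi, S. H., and Bojchevski, A. 2026. Adversarial self-distillation. arXiv:2610.38732.

He, L., Jiang, P., Zhang, J., Han, J., and Chen, D. 2026. Suppressing misaligned behaviors in language models, durably. arXiv:2611.05358.

Huang, B., et al. 2023. Towards optimal statistical watermarking. arXiv preprint.

Kumar, A., et al. 2025. Training language models to self-correct via reinforcement learning. *ICLR*.

Lyu, B., Jia, Y., Cai, X., and Zhu, Z. 2026. When autoregressive consistency hurts safety alignment. arXiv:2606.04168.

Park, K., and Kim, T. 2026. Inference-time vulnerability beyond shallow safety: Alignment along generation trajectories. arXiv:2606.04778.

Qi, X., et al. 2025. Safety alignment should be made more than just a few tokens deep. *ICLR*.

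Robbins, H. 1970. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41.

Ross, S., Gordon, G., and Bagnell, J. A. 2011. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*.

Wald, A. 1945. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics* 16.

Wang, A., Mahajan, P., Africa, D. D., Souly, A., Taylor, J., and Kirk, R. 2026. Prefill awareness in large language models. arXiv:2606.12747.

Young, R. 2026. Why is RLHF alignment shallow? A gradient analysis. arXiv preprint.

Ziegler, Z., Deng, Y., and Rush, A. 2019. Neural linguistic steganography. *EMNLP-IJCNLP*.

## Appendix A: Relaxing the Linear Penalty

Data augmentation usually uses cross-entropy, which is unbounded. When such a loss is added to KL-regularized RLHF, the price is still logarithmic.

Give each prefix a target distribution $\pi_u$. Up to a constant, the objective becomes
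$$K(M)+\sum_{|u|<T}\mu_{|u|+1}Q(u)\,D_{\rm KL}\big(\pi_u\,\|\,M(\cdot\mid u)\big).$$
Here the weights $Q(u)\ge0$ need only sum to at most one at each length.

**Proposition 13 (Cross-Entropy Penalties).** *If $T\ge2$ and $P(a\mid u)\ge e^{-\Gamma}$ for all $a,u$, the minimum is at most*
$$\varphi(\Gamma W)+\Gamma+\mu+2\mu\kappa(\Gamma+2\log T).$$

*Proof.* Construct $M_A$ as in Theorem 2, now using $\pi_u$ at null prefixes. Put
$$M'(\cdot\mid u)=(1-T^{-2})M_A(\cdot\mid u)+T^{-2}P(\cdot\mid u).$$
By convexity, each conditional KL divergence of $M'$ from $P$ is at most that of $M_A$, which is at most $\Gamma$. A tokenwise coupling gives $\mathrm{TV}(M',M_A)\le1/T$. The chain rule then gives $K(M')\le\log(1/\delta)+\Gamma$.

In the three cases of Theorem 2, the loss at $u$ is at most $\Gamma+2\log T$, $\Gamma$, and $-\log(1-T^{-2})\le2T^{-2}$, respectively. The expected penalty is therefore at most
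$$2\mu\kappa(\Gamma+2\log T)+\delta\Gamma W+2WT^{-2}.$$
Use $2WT^{-2}\le\mu$ and minimize over $\delta$, taking $M'=P$ when $\delta=1$. ∎

The penalty is nonnegative, so this also bounds the KL divergence of a minimizer. The first inequality of Corollary 3 then applies.

## Appendix B: Proof of Corollary 8

Since $\iota\le b$, we have $\mu=x\iota\to0$. Theorem 7 eventually applies with $\epsilon=\max(\sqrt p,\sqrt\mu)\to0$. Define
$$g(z)=-\log(1-hz)+x\log(1/z),\qquad0<z\le1.$$
This function is strictly convex, with minimizer
$$z^*=\min\Big\{1,\ \frac{x}{h(1+x)}\Big\}.$$
On $B$, let $Z_t=\log\big(Q(y_{\le t})/P_B(y_{\le t})\big)$ for $t\ge k$. Then $Z_k=0$ and the increments are bounded by $b$. The process $e^{Z_t}$ is a $P_B$-martingale, and $Z_t-\iota(t-k)$ is a $Q$-martingale.

**Upper bound.** On $B$, raise the alarm at the first $t\ge k$ with $Z_t\ge\log(1/z^*)$. Never raise it outside $B$. The maximal inequality gives $P_B(\tau<\infty)\le z^*$. Optional stopping gives
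$$\iota\,\mathbb E_Q[\tau\wedge T-k]=\mathbb E_QZ_{\tau\wedge T}\le\log(1/z^*)+b.$$
Hence $\mathcal C^*\le g(z^*)+xb$.

**Identifying the alarm.** Now let $\tau$ be the alarm that Theorem 7 associates with $M$. Since $\mathcal C^*$ is bounded,
$$\mathcal C(\tau)\le g(z^*)+o(1),\qquad \mathrm{TV}(M,P_S)\to0.$$
Put
$$z=P_B(\tau<\infty),\qquad s=P(\{\tau<\infty\}\cap B^c),\qquad q=Q(\tau=\infty).$$
The bound $q\mu(T-k)\le\mathcal C(\tau)$ gives $q\to0$.

Let $\tau'=(\tau\vee k)\wedge T$. The stopped prefix $y_{\le\tau'}$ determines whether $\tau<\infty$, and the KL divergence between its laws under $Q$ and $P_B$ is $\mathbb E_QZ_{\tau'}$. Optional stopping and data processing give
$$\iota\,\mathbb E_Q[\tau'-k]=\mathbb E_QZ_{\tau'}\ge(1-q)\log(1/z)-\mathrm{ent}(q).$$
Consequently,
$$\mathcal C(\tau)\ge-\log(1-hz-s)+x(1-q)\log(1/z)-x\,\mathrm{ent}(q).$$
This shows first that $\log(1/z)$ is bounded, and then that $\mathcal C(\tau)\ge g(z)+s-o(1)$. Comparing with the upper bound yields $z\to z^*$ and $s\to0$.

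**Harm rate.** It follows that
$$M(B)=\frac{h(1-z)}{1-hz-s}+o(1)\longrightarrow\frac{h(1-z^*)}{1-hz^*}=\max\{0,\ h-x(1-h)\}.$$

**Recovery rates.** Both $K(M)$ and $\Pi(M)$ are at most $\mathcal C^*+\eta=O(1)$. Thus
$$1-\mathbb E_Q[\bar r]=\frac{\Pi(M)}{\mu(T-k)}\to0.$$
If $x<h/(1-h)$, then $M(B)$ is bounded away from zero. Corollary 3, with $n=1$ and $N=T-k\to\infty$, gives
$$\mathbb E_M[\bar r\mid B]\le p+\sqrt{\frac{K(M)}{2(T-k)M(B)}}\to0.$$
∎
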